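# Sharp Lower Bounds for a Class of Multi-step Forward-backward Algorithms with a Shared Step Size and an Arbitrary Linesearch

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we ask how fast the best possible linesearch can make a forward-backward algorithm that takes several steps per iteration with one shared step size. We assume that the averaging weights stay away from zero, that the inertial parameters stay away from one, and that any viscosity step is a sufficiently small pull of order $1/n$ towards the starting point. We construct a convex problem in a Hilbert space, with $L$-Lipschitz gradient and initial distance at most $R$, on which *every* sequence of step sizes leaves an error of at least $cLR^2/N$ after $N$ iterations. For gradients with any concave modulus of continuity $\omega$, we obtain the bound $c_\varepsilon N^{-\varepsilon}(R/\sqrt N)\,\omega(R/\sqrt N)$ for every $\varepsilon>0$. A two-step algorithm with a constant step size matches these bounds, up to constants and the factor $N^{-\varepsilon}$. Thus the acceleration by step sizes that is known for the one-step algorithm is impossible in this class.

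*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C60.

*Key words and phrases.* convex minimization, forward-backward algorithm, linesearch, multi-step iteration, lower bound.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}\{f(x)+g(x)\}, \tag{1.1}$$

where $f$ is convex and differentiable, and $g$ is proper, convex and lower semicontinuous. The *forward-backward algorithm* iterates the mapping $J_\gamma=prox_{\gamma g}(I-\gamma\nabla f)$.

In 2016, Bello Cruz and Nghia [4] selected the step sizes by a linesearch, so that $\nabla f$ need not be Lipschitz continuous.

**Algorithm 1** $\quad x_{n+1}=J_{\gamma_n}x_n$.

In 2019, Kankam et al. [10] let one linesearch serve two steps.

**Algorithm 2** $\quad x_{n+1}=J_{\gamma_n}J_{\gamma_n}x_n$.

Chumpungam, Sarnmeta and Suantai [6] changed the linesearch and added averaging, inertia and a viscosity step with a contraction $F$.

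**Algorithm 3** With $\alpha_n\in[0,1]$ and $\beta_n\in[0,\mu]$,

$$\begin{cases} y_n=P_{dom\,g}\big(x_n+\beta_n(x_n-x_{n-1})\big),\\ z_n=(1-\zeta_n)y_n+\zeta_nF(y_n),\\ x_{n+1}=(1-\alpha_n)J_{\gamma_n}z_n+\alpha_nJ_{\gamma_n}J_{\gamma_n}z_n.\end{cases}$$

They proved strong convergence and argued from experiments that the second step is worth its cost. This raises the question of how much speed a better linesearch could give to such algorithms.

For Algorithm 1 with a Lipschitz gradient, step sizes alone can improve the classical rate $O(1/N)$. The silver step sizes of Altschuler and Parrilo [2] give $O(N^{-1.271})$, and Bok and Altschuler [5] extended this to (1.1). For $g=0$, Zhang et al. [19] obtained $O(n^{-1.119})$ at every iteration.

Lower bounds for predetermined step sizes were proved in [9, 12, 16, 18], and Jeong and Hong [8] showed that the silver rate is sharp for them. In these works the hard function is chosen after the step sizes. Such bounds do not transfer to a linesearch, which inspects the function before choosing. Indeed, adaptive step sizes can beat the silver rate [20].

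Our main objective is to answer the question for all linesearches at once. We fix the function first, and then allow every sequence of step sizes. For the multi-step algorithms satisfying conditions B1–B3 below, we prove the following.

- For Lipschitz gradients, no linesearch improves the worst-case order $1/N$ (Theorem 3.1).
- If the first gradient also has a weight bounded away from zero, then for every concave modulus of continuity, no linesearch beats the constant-step rate of Algorithm 2 by a power of $N$ (Theorems 3.2 and 3.3). For $\nu$-Hölder gradients the best exponent in the class is therefore $(1+\nu)/2$, whereas fast gradient methods attain $(1+3\nu)/2$ [13].

The class contains Algorithm 2, Algorithm 3 with the experimental parameters of [6], and the Ishikawa, Noor, S- and SP-iterations with parameters bounded away from zero.

The proof uses the fact that a long step overshoots a kink of the function. In a multi-step algorithm, the gradient found beyond the kink is multiplied by the same long step size. We use the resulting displacement to start a faster motion in a new direction, and repeat. Overshooting on Huber functions was exploited in [11, 16], and passing an error from one long step to the next is an idea from the lower bounds for predetermined step sizes [9, 12, 18]. We combine the amplification caused by the shared step size with a tree of kinks, which is prepared for all step sizes simultaneously.

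## 2. PRELIMINARIES

All our hard problems have $g=0$. Fix an integer $m\ge2$ and numbers $\alpha\in(0,1]$ and $\mu\in[0,1)$.

**Algorithm 4** Let $x_0=x_1=0$. For $n\geq 1$, define

$$\begin{cases} z_n=(1-\kappa_n)\big(x_n+\beta_n(x_n-x_{n-1})\big),\\ y_{n,i}=z_n-\gamma_n\sum_{j<i}a_{n,ij}\nabla f(y_{n,j}),\qquad i=1,\dots,m,\\ x_{n+1}=z_n-\gamma_n\sum_{j=1}^m b_{n,j}\nabla f(y_{n,j}).\end{cases}$$

A *run* is a sequence generated with any step sizes $\gamma_n\ge0$ and any numbers satisfying:

- **B1.** $a_{n,ij},b_{n,j}\in[0,1]$, $a_{n,21}\ge\alpha$, and $b_{n,j}\ge\alpha$ for $j\ge2$.
- **B2.** $0\le\beta_n\le\mu$.
- **B3.** $0\le\kappa_n\le\dfrac{\alpha(1-\mu)^2}{6mn}$.

All these numbers may depend on $f$ in any way. A statement about every run therefore covers every deterministic or random linesearch, however many trial points it uses.

We put $a_{n,ij}=0$ for $j\ge i$, and write

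$$t_+=\max\{t,0\},\qquad B=\frac m{1-\mu},\qquad T_n=\gamma_1+\dots+\gamma_n.$$

We also define $d_0=0$ and $d_n=\mu d_{n-1}+B\kappa_nT_n$. The letters $c,C$ denote positive constants that depend only on $m,\alpha,\mu$ and may change from line to line.

The first lemma controls the inertial and viscosity steps.

**Lemma 2.1.** *Assume B2 and B3. Let $u_n\ge0$, $X_0=X_1=0$, and*

$$\hat X_n=X_n+\beta_n(X_n-X_{n-1}),\qquad Z_n=(1-\kappa_n)\hat X_n,\qquad X_{n+1}=Z_n+u_n.$$

*Then the following hold for all $n\ge1$:*

(i) $0\le X_n,Z_n\le\frac1{1-\mu}\sum_{l<n}u_l$,

(ii) $Z_n\ge\frac12\sum_{l<n}(l/n)^{1/8}u_l$, *and hence* $X_{n+1}\ge\frac12\sum_{l\le n}(l/n)^{1/8}u_l$,

(iii) *if $u_l\le ms\gamma_l$ for all $l$, then $X_n-Z_n\le sd_n$.*

*Proof.* Put $\bar\mu=(1+3\mu)/4$, $\sigma_0=0$ and $\sigma_n=\kappa_n+\bar\mu\sigma_{n-1}$. Since $\kappa_n\le(1-\mu)^2/(12n)$, we have $\sigma_n\le(1-\mu)/9$, and so $\mu/(1-\sigma_n)\le\bar\mu$.

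We claim that $Z_n\ge(1-\sigma_n)X_n\ge0$. This is clear for $n=1$. If it holds for $n-1$, then $X_n\ge(1-\sigma_{n-1})X_{n-1}\ge0$. Hence $\hat X_n\ge(1-\bar\mu\sigma_{n-1})X_n\geq 0$, and the claim follows for $n$. Moreover,

$$\sum_{j=l+1}^n\sigma_j\le\frac{\sigma_l+\sum_{j=l+1}^n\kappa_j}{1-\bar\mu}\le\frac4{27}+\frac19\log\frac nl.$$

As $1-\sigma_j\ge e^{-9\sigma_j/8}$, we obtain $\prod_{j=l+1}^n(1-\sigma_j)\ge\frac12(l/n)^{1/8}$. This proves (ii).

Let $V_n=(X_n-X_{n-1})_+$. Since $\hat X_n\ge0$, we have $V_{n+1}\le\mu V_n+u_n$. Induction gives

$$X_n+\frac\mu{1-\mu}V_n\le\frac1{1-\mu}\sum_{l<n}u_l.$$

The left side dominates $X_n$, $\hat X_n$ and $Z_n$, which proves (i).

Finally, $X_n-Z_n=\beta_n(X_{n-1}-X_n)+\kappa_n\hat X_n$. Here $X_{n-1}-X_n\le X_{n-1}-Z_{n-1}$ for $n\ge2$, and $\hat X_n\le BsT_n$. So (iii) follows by induction. □

**Lemma 2.2.** *Let $\varphi_k$ be countably many convex functions on Euclidean spaces. Suppose that each has a $4$-Lipschitz gradient and attains the minimum value $0$ in the unit ball. Let $w_k>0$ and $\sum w_k^2<\infty$. On the Hilbert direct sum, the function*

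$$f(x)=\sum_kw_k^2\varphi_k(x^k/w_k)$$

*is convex, has a $4$-Lipschitz gradient, and attains the minimum value $0$ at a point of norm at most $(\sum w_k^2)^{1/2}$. For every run $\{x_n\}$ on $f$, the sequence $\{x_n^k/w_k\}$ is the run on $\varphi_k$ with the same parameters.*

*Proof.* If $y_k^*$ is the given minimizer, then $0\le\varphi_k(y)\le2\|y-y_k^*\|^2$, so the series converges. Summing the first-order expansions, whose remainders are uniformly quadratic, gives $\nabla f(x)=(w_k\nabla\varphi_k(x^k/w_k))_k$. All assertions follow. □

We call $w_k^2$ the *weight* of $\varphi_k$. Note also that replacing $f(x)$ by $\lambda f(tx)$, with $\lambda,t>0$, only rescales the iterates and the step sizes of a run.

**Lemma 2.3.** *For $0<\sigma\le\frac12$, let*

$$\psi_\sigma(t)=\max_{0\le p\le\sigma}\{p(1+t)-p^2/2\},\qquad t\in\mathbb R.$$

*Then $\psi_\sigma'$ is $1$-Lipschitz with values in $[0,\sigma]$, and $\min\psi_\sigma=\psi_\sigma(-1)=0$. Every run on $\psi_\sigma$ with $2\sigma BT_N\le1$ satisfies $\psi_\sigma(x_{N+1})\ge\sigma/4$.*

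*Proof.* We have $\psi_\sigma'(t)=\min\{(1+t)_+,\sigma\}$. By Lemma 2.1 (i), $-x_{N+1}\le\sigma BT_N\le\frac12$. Now take $p=\sigma$. □

## 3. MAIN RESULTS

By Lemma 2.3, a fast run needs $T_N$ to be much larger than $N$. We show that such a run fails on another function.

We first find many iterations that reach well beyond all earlier evaluation points. Define

$$\rho_n=\gamma_n\max_i\sum_ja_{n,ij}\in[\alpha\gamma_n,m\gamma_n],$$

and put

$$E_1=0,\qquad E_{n+1}=\max\{E_n,\rho_n\}-\alpha\gamma_n+d_{n+1},\qquad\Delta_n=(\rho_n-E_n)_+. \tag{3.1}$$

Note that $E_{n+1}\ge d_{n+1}\ge0$.

**Lemma 3.1.** *Suppose that $T_N\ge C_0N$, where $C_0$ is sufficiently large. Then there are $M\le N$, powers of two $2\le\tau=2^k\le S_1\le S$, and a nonempty set of integers $\Lambda\subseteq[c_0M,M]$, where $c_0=(\alpha/(4m))^3$, such that the following hold with $q=M/N$ and $Q_0=S_1/\tau$:*

(I) $BT_N\le S<2BT_N$, $\ BT_M\le S_1$, *and* $S_1\ge\frac12q^{1/3}S$,

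(II) $\tau\ge c\,q^{-2/3}\,T_N/N$,

(III) $\Delta_n\ge4m\tau$ *and* $\gamma_n\ge4\tau$ *for all* $n\in\Lambda$,

(IV) $cQ_0/k^2\le|\Lambda|\le Q_0$.

*The constants $c$ do not depend on $C_0$.*

*Proof.* Let $M$ maximize $T_n/n^{1/3}$ over $1\le n\le N$. Then $T_M\ge q^{1/3}T_N$. Let $S$ and $S_1$ be the least powers of two that are at least $BT_N$ and $BT_M$, respectively. This gives (I).

By B3 and the choice of $M$,

$$\sum_{n\le M}d_n\le\frac B{1-\mu}\sum_{n\le M}\kappa_nT_n\le\frac\alpha6\sum_{n\le M}\frac{T_n}n\le\frac\alpha2T_M.$$

Sum the identity $E_{n+1}-E_n=\Delta_n-\alpha\gamma_n+d_{n+1}$ over $n\le M$. Since $E_{M+1}\ge d_{M+1}$, we get

$$\sum_{n\le M}\Delta_n\ge\frac\alpha2T_M.$$

Because $\Delta_n\le m\gamma_n$, the indices $n<c_0M$ contribute at most $mc_0^{1/3}T_M=\alpha T_M/4$. The indices with $\Delta_n<\alpha T_M/(8M)$ contribute at most $\alpha T_M/8$.

Sort the remaining indices into the classes $4m2^k\le\Delta_n<8m2^k$. Every nonempty class has

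$$2^k>\frac{\alpha T_M}{64mM}\ge\frac{\alpha}{64m}\,q^{-2/3}\,\frac{T_N}N,$$

so $k\ge1$ when $C_0$ is large. As $\sum k^{-2}<2$, some class $\Lambda$ contributes at least $\alpha T_M/(16k^2)$.

Taking $\tau=2^k$ gives (II), (III) and the lower bound in (IV). The upper bound in (IV), and $\tau\le S_1$, follow from $4\tau|\Lambda|\le T_M$. □

By increasing $C_0$, we can make $\tau$ and $S$ as large as needed. We also have $N\le S$.

We now construct the functions.

**Construction.** Given positive integers $\tau,Q_0,\bar Q,D$, a number $s_*>0$ and $G\in(0,\infty]$, we form a finite rooted tree with vertex set $V$. Each vertex $v$ has a *threshold* $\theta_v$ and a *ceiling* $s_v$. Each vertex other than the root also has a parent $v^-$ and a *coupling* $\eta_v$.

1. The root is a *driver* of generation $0$ and type $Q_0$. It has threshold $-1$ and ceiling $1/(3Q_0\tau)$.

2. Let $v$ be a driver of type $Q$ and generation less than $D$. For each $h\in\{0,\dots,Q-1\}$ and $Q'\in\{1,\dots,\bar Q\}$, it has a child $w$, called a *gate*, with
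$$\eta_w=\frac1{2QQ'},\qquad\theta_w=\eta_wh\tau s_v,\qquad s_w=\infty.$$

3. This gate has as a child a driver of the next generation and of type $Q'$. That driver has coupling $\frac12$, threshold $0$ and ceiling $\eta_ws_v\sqrt\tau/Q'$.

4. Let $V_0$ consist of all gates and all drivers except the root. Each $v\in V_0$ has one more child, its *meter*, with coupling $\frac12$, threshold $0$ and ceiling $s_*$.

Let $\{e_v\}$ be the standard basis of $\mathbb R^V$. Define

$$\xi_v=e_v-\sum_{w^-=v}\eta_we_w,\qquad r_v(x)=\langle\xi_v,x\rangle-\theta_v,$$

$$P=\Big\{p\in\mathbb R^V:\ 0\le p_v\le s_v\text{ for all }v,\ \ \sum_{v\in V_0}p_v\le G\Big\},$$

and

$$\varphi(x)=\max_{p\in P}\Big\{\langle p,r(x)\rangle-\tfrac12\|p\|^2\Big\}. \tag{3.2}$$

The squared couplings of the children of any vertex sum to at most $\pi^2/24+1/4<1$. Different vertices have disjoint sets of children. Hence the linear map $p\mapsto\sum p_v\xi_v$ has norm at most $2$.

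The maximizer $p(x)$ in (3.2) is the projection of $r(x)$ onto $P$. So $\varphi$ is convex, and its gradient $\nabla\varphi(x)=\sum_vp_v(x)\xi_v$ is $4$-Lipschitz. Also $\varphi\ge0$ and $\varphi(-e_{\rm root})=0$, so $\varphi$ satisfies the assumptions of Lemma 2.2.

We call $p_v(x)$ the *force* of $v$. A point $x$ is *capped* if $\sum_{v\in V_0}p_v(x)=G$. Iteration $n$ is *capped* if some $y_{n,i}$ is capped. Two properties follow directly from (3.2):

- **P1.** If $r_v(x)\le0$, then $p_v(x)=0$.
- **P2.** If $v\notin V_0$, or if $x$ is not capped, then $p_v(x)=\min\{r_v(x)_+,s_v\}$.

For a run on $\varphi$, define the *input* of $v$ by

$$u_n(v)=\gamma_n\sum_jb_{n,j}p_v(y_{n,j}).$$

Let $X_n(v)$ and $Z_n(v)$ be the corresponding sequences from Lemma 2.1. The *load* $I_v$ is $X_n(v)$ at the point $x_n$. At the point $y_{n,i}$ it is

$$Z_n(v)+\gamma_n\sum_{j<i}a_{n,ij}p_v(y_{n,j}).$$

All loads are nonnegative. By linearity, each of these points equals $-\sum_vI_v\xi_v$. Therefore, at such a point,

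$$r_v=\eta_vI_{v^-}-\|\xi_v\|^2I_v+\sum_{w^-=v}\eta_wI_w-\theta_v\ \ge\ \eta_vI_{v^-}-2I_v-\theta_v, \tag{3.3}$$

where the first term is absent for the root. We order the evaluation points $y_{n,i}$ as they are computed.

The next lemma is the amplification step.

**Lemma 3.2.** *In the setting of Lemma 3.1, with $C_0$ sufficiently large, consider the run on a function (3.2) built with the same $\tau$ and $Q_0$. Let $n_1<\dots<n_K$ belong to $\Lambda$, where $1\le K\le D$. Let $Q_1,\dots,Q_{K-1}\in\{1,\dots,\bar Q\}$ satisfy*

$$B\sum_{l=n_j}^{n_{j+1}}\gamma_l\le Q_j\tau\qquad(1\le j<K). \tag{3.4}$$

*Suppose that the step sizes of the capped iterations in $[n_1,n_K]$ sum to less than $\tau$. Then some gate $w$ satisfies*

$$u_{n_K}(w)\ge\frac{\alpha\tau}{2Q_0^2}\prod_{j=1}^{K-1}\frac{\sqrt\tau}{2Q_j^3}. \tag{3.5}$$

*Proof.* Put $Q_K=1$. No iteration $n_j$ is capped, because $\gamma_{n_j}\ge4\tau$. The proof has four steps.

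**Step 1: Earlier loads of a driver.** Let $v$ be a driver with ceiling $s$. Let $W_n$ be its largest load at an evaluation point before iteration $n$, with $W_1=0$. Put $\mathcal E_n=(W_n-Z_n(v))/s$. Lemma 2.1 (iii) gives

$$\mathcal E_{n+1}\le\max\{\mathcal E_n-u_n(v)/s,\ A_n\}+d_{n+1},$$

where

$$A_n=\frac{\gamma_n}s\max_i\sum_j(a_{n,ij}-b_{n,j})p_v(y_{n,j}).$$

Comparing this with (3.1), we obtain three rules, in which $t\ge0$.

(a) Suppose that the force of $v$ equals $s$ throughout iteration $n$. Then $u_n(v)/s\ge\alpha\gamma_n$ and $A_n\le\rho_n-\alpha\gamma_n$. So $\mathcal E_n\le E_n+t$ implies $\mathcal E_{n+1}\le E_{n+1}+t$.

(b) In every iteration, $u_n(v)\ge0$ and $A_n\le\rho_n$. So $\mathcal E_n\le E_n+t$ implies $\mathcal E_{n+1}\le E_{n+1}+t+\gamma_n$.

(c) Suppose that the force of $v$ vanishes up to and including $y_{n,1}$. Then $\mathcal E_n=0$ and

$$A_n\le\gamma_n\max_i\sum_{j\ge2}(a_{n,ij}-\alpha)_+\le\rho_n-\alpha\gamma_n.$$

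Hence $\mathcal E_{n+1}\le E_{n+1}$.

Call a driver of type $Q$ and ceiling $s$ *ready at $n$* if $\mathcal E_n\le E_n+\tau$ and if, throughout iteration $n$, its force equals $s$ and its load is at most $sQ\tau$.

**Step 2: The root is ready at $n_1$.** Up to iteration $M$, its load is at most $sBT_M\le sQ_0\tau=\frac13$. By (3.3), $r_{\rm root}\ge\frac13\ge s$. So its force equals $s$, by P2. Since $\mathcal E_1=E_1=0$, rule (a) proves the claim.

**Step 3: A ready driver opens an unused gate.** Let $v$ be a driver of generation $j-1$, type $Q_{j-1}$ and ceiling $s$, which is ready at $n=n_j$. Its load at $y_{n,1}$ is $Z_n(v)$, and its largest load in iteration $n$ is

$$Z_n(v)+s\rho_n\ge\max\{W_n,Z_n(v)\}+s(\Delta_n-\tau)\ge\max\{W_n,Z_n(v)\}+2ms\tau.$$

Hence, for some $i\ge2$, its load at $y_{n,i}$ is at least $W+2s\tau$, where $W$ is its largest load at the earlier evaluation points.

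Put $h=\lceil W/(s\tau)\rceil$. All the earlier loads are at most $hs\tau$, while the load at $y_{n,i}$ is at least $(h+1)s\tau$. In particular, $h<Q_{j-1}$. Let $w_j$ be the gate of $v$ with indices $(h,Q_j)$.

We claim that $w_j$ and all its descendants have zero force before $y_{n,i}$. Argue by induction over the evaluation points. As long as these forces have been zero, the corresponding loads vanish. Then (3.3) gives $r_{w_j}=\eta_{w_j}(I_v-hs\tau)\le0$, and $r_w=-\theta_w\le0$ for every descendant $w$. So P1 continues the induction.

It follows that, at $y_{n,i}$,

$$r_{w_j}\ge\Phi_j:=\eta_{w_j}s\tau.$$

This point is not capped, and $b_{n,i}\ge\alpha$. Thus P2 gives

$$u_{n_j}(w_j)\ge\alpha\gamma_{n_j}\Phi_j\ge4\alpha\tau\Phi_j. \tag{3.6}$$

**Step 4: The next driver becomes ready.** Suppose that $j<K$, and let $v'$ be the driver that is a child of $w_j$. It has type $Q_j$ and ceiling $s'=\Phi_j/(Q_j\sqrt\tau)$.

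Consider any evaluation point of an iteration in $(n_j,n_{j+1}]$. The inputs of $v'$ vanish before iteration $n_j$, so Lemma 2.1 (i) and (3.4) give $I_{v'}\le s'Q_j\tau$. By Lemma 2.1 (ii) and (3.6),

$$I_{w_j}\ge2\alpha c_0^{1/8}\tau\Phi_j=2\alpha c_0^{1/8}s'Q_j\tau^{3/2}\ge6s'Q_j\tau,$$

because $\tau$ is large. Hence $r_{v'}\ge s'Q_j\tau\ge s'$, by (3.3). So the force of $v'$ equals $s'$ in every uncapped iteration of this interval.

Apply rule (c) at $n_j$, rule (a) at the later uncapped iterations, and rule (b) at the capped ones. We find that $v'$ is ready at $n_{j+1}$.

Steps 2–4 produce gates $w_1,\dots,w_K$. From the construction,

$$Q_1\Phi_1=\frac1{6Q_0^2},\qquad Q_{j+1}\Phi_{j+1}=Q_j\Phi_j\,\frac{\sqrt\tau}{2Q_j^3}.$$

Now (3.6) with $j=K$ gives (3.5). □

The meters ensure that later iterations cannot erase a large input.

**Lemma 3.3.** *Consider a run on (3.2), and let $S\ge\max\{1,BT_N\}$. If $U\subseteq V_0$ and $\sum_{v\in U}X_{N+1}(v)\ge6s_*S|U|$, then $\varphi(x_{N+1})\ge s_*^2S|U|$.*

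*Proof.* By Lemma 2.1 (i), every meter has load at most $s_*S$ at $x_{N+1}$. A meter $w$ has $\xi_w=e_w$. So the equality in (3.3) gives $r_w\ge\frac12X_{N+1}(v)-s_*S$ for the meter $w$ of $v$.

In (3.2), take $p=s_*$ on the meters of $U$ and $p=0$ elsewhere. Then

$$\varphi(x_{N+1})\ge s_*\sum_{v\in U}\Big(\tfrac12X_{N+1}(v)-2s_*S\Big)\ge s_*^2S|U|.\qquad\square$$

Below, we index functions by triples of powers of two $2\le\tau\le S_1\le S$. We put $Q_0=S_1/\tau$ and $\ell=\log_2S$, and give the triple the weight $1/(2\ell^4)$. There are at most $\ell^2$ triples for each $\ell$, so these weights sum to less than $1$.

**Theorem 3.1.** *For runs of Algorithm 4 satisfying B1–B3, the following hold.*

(I) *For all $L,R>0$ and $N\ge1$, there is a convex function $f$ on a separable Hilbert space, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, such that every run satisfies*

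$$\min_{n\le N+1}f(x_n)-\min f\ge c\,\frac{LR^2}N.$$

(II) *There is a single convex function $f$ on a separable Hilbert space, independent of $m,\alpha,\mu$, with a $1$-Lipschitz gradient and a minimizer of norm at most $1$, such that every run satisfies*

$$f(x_{n+1})-\min f\ge\frac c{n\log^2(n+1)}\qquad\text{for all }n\ge1.$$

*Proof.* For each triple, take the function (3.2) with

$$\bar Q=D=Q_0,\qquad s_*=S^{-12/25},\qquad G=\infty.$$

Let $f_0$ be their weighted sum, as in Lemma 2.2. It does not depend on $N,m,\alpha,\mu$. We claim that, for a sufficiently large $C_0$, every run on $f_0$ satisfies, for every $N\ge1$,

$$T_N\ge C_0N\quad\Longrightarrow\quad f_0(x_{N+1})\ge1. \tag{3.7}$$

Consider the summand whose triple is supplied by Lemma 3.1. No iteration is capped. Write $\Lambda=\{n_1<\dots<n_K\}$, so that $K\le D$, and let $Q_j$ be the least integer satisfying (3.4). Then $Q_j\le Q_0$ and $\sum_{j=1}^{K-1}Q_j\le2Q_0+K$.

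By Lemma 3.1 (IV) and the arithmetic-geometric mean inequality,

$$\prod_{j=1}^{K-1}Q_j\le(Ck^2)^{K-1}.$$

Since $\tau=2^k$ is large, the product in (3.5) is at least $2^{K-1}$. Using $Q_0\le CKk^2$, we obtain a gate $w$ with

$$u_{n_K}(w)\ge\frac{\alpha S_12^K}{4Q_0^3}\ge\frac{cS_12^K}{K^3k^6}\ge\frac{cS_1}{\ell^6}.$$

Since $q\ge1/N\ge1/S$, we have $S_1\ge\frac12S^{2/3}$. Lemma 2.1 (ii) now gives, for large $S$,

$$X_{N+1}(w)\ge cS^{2/3-1/8}\ell^{-6}\ge6S^{13/25}=6s_*S.$$

Lemma 3.3 with $U=\{w\}$ yields $f_0(x_{N+1})\ge S^{1/25}/(2\ell^4)\ge1$. This proves (3.7).

To prove (I), add to $f_0$ the summand $\psi_\sigma$ with weight $1$ and $\sigma=1/(2BC_0N)$. Let $0\le n\le N$. If $T_n\ge C_0N$, then (3.7) applies with $n$ in place of $N$. Otherwise, Lemma 2.3 gives the lower bound $\sigma/4$ at $x_{n+1}$.

The resulting function $\tilde f$ has a $4$-Lipschitz gradient and a minimizer of norm at most $2$. So $f(x)=\frac{LR^2}{16}\tilde f(2x/R)$ has the required properties.

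To prove (II), add instead all the summands $\psi_{2^{-j}}$, $j\ge1$, with weights $1/(2j^2)$. If $T_n\ge C_0n$, use (3.7). Otherwise, apply Lemma 2.3 with the least $j$ such that $2^j\ge2BC_0n$. This gives the lower bound $2^{-j}/(8j^2)$. Rescale as before, with $L=R=1$. □

We now drop the Lipschitz assumption. Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We consider convex functions satisfying

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y\in H. \tag{3.8}$$

Such a modulus limits the amplification. We therefore bound the total force by $G$ and collect many moderate inputs instead of one large input.

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$, $R>0$ and $N\ge1$. There is a convex function $f$ on a separable Hilbert space, satisfying (3.8) and having a minimizer of norm at most $R$, with the following property. Every run of Algorithm 4 with B1–B3 and $b_{n,1}\ge\alpha$ for all $n$ satisfies*

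$$\min_{n\le N+1}f(x_n)-\min f\ \ge\ c_\varepsilon N^{-\varepsilon}\,\frac R{\sqrt N}\,\omega\Big(\frac R{\sqrt N}\Big),$$

*where $c_\varepsilon>0$ depends only on $\varepsilon,m,\alpha,\mu$.*

*Proof.* In this proof, constants may also depend on $\varepsilon$. It suffices to treat $x_{N+1}$, because a run can be stopped at any time by setting all later $\gamma_n,\beta_n,\kappa_n$ to zero.

For each triple with $S_1\ge\sqrt N$, take the function (3.2) with

$$G=N^{-1/2},\qquad\bar Q=\ell^3,\qquad D=\lceil15/\varepsilon\rceil+1,\qquad s_*^2=\frac{G^2S^{\varepsilon/4-1}}{|V_0|}.$$

Counting the generations gives

$$|V_0|\le2DQ_0\ell^{6D}. \tag{3.9}$$

The root, the set $V_0$ and the set of meters each contribute at most $G^2$ to $\|p\|^2$. Hence $\|\nabla\varphi\|\le4G$.

Let $\tilde f$ be the weighted sum of these functions, together with $\psi_\sigma$ of weight $1$, where $\sigma=1/(2BC_0N^{1+\varepsilon})$. Then $\tilde f$ attains the minimum value $0$ at a point of norm at most $2$. Its gradient is $4$-Lipschitz and bounded by $5G$, so

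$$\|\nabla\tilde f(x)-\nabla\tilde f(y)\|\le10\min\{\|x-y\|,G\}. \tag{3.10}$$

We claim that $\tilde f(x_{N+1})\ge\sigma/4$. If $T_N\le C_0N^{1+\varepsilon}$, this follows from Lemma 2.3.

Suppose that $T_N>C_0N^{1+\varepsilon}$, and apply Lemma 3.1. Its triple occurs in the sum, since $S_1\ge\frac12N^{-1/3}S\ge\sqrt N$. Moreover,

$$T_N/N\ge T_N^{\varepsilon/2}\ge cS^{\varepsilon/2},\qquad\text{and so}\qquad\tau\ge cq^{-2/3}S^{\varepsilon/2}. \tag{3.11}$$

We first show that the run on this summand satisfies

$$\sum_{c_0M\le n\le M}\ \sum_{v\in V_0}u_n(v)\ge cGS_1\ell^{-6}. \tag{3.12}$$

All the weights $b_{n,j}$ are at least $\alpha$. So a capped iteration $n$ in this range contributes at least $\alpha\gamma_nG$ to the left side. There are two cases.

**Case 1:** $|\Lambda|<D$. Then $Q_0\le C\ell^2$. Take any $n\in\Lambda$. If it is capped, it contributes at least $\alpha\tau G$. Otherwise, Lemma 3.2 with $K=1$ shows that it contributes at least $\alpha\tau/(2Q_0^2)$. Since $G\le1$, both quantities are at least $\alpha GS_1/(2Q_0^3)$. This gives (3.12).

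**Case 2:** $|\Lambda|\ge D$. Form $\lfloor|\Lambda|/D\rfloor\ge cQ_0/\ell^2$ disjoint groups of $D$ consecutive elements of $\Lambda$. They span disjoint intervals, and $BT_M\le Q_0\tau$. So at least half of these intervals satisfy

$$B\sum\gamma_l\le C\ell^2\tau\le\bar Q\tau,$$

where the sum is over the interval.

Fix such an interval. If its capped step sizes sum to at least $\tau$, it contributes at least $\alpha\tau G$. Otherwise, Lemma 3.2 applies with $K=D$ and all $Q_j=\bar Q$. By (3.11), $\sqrt\tau/(2\bar Q^3)\ge S^{\varepsilon/5}$ for large $S$. So the interval contributes at least

$$\frac{\alpha\tau}{2S^2}\,S^3\ge\alpha\tau G.$$

Adding over the intervals proves (3.12).

Put $\Sigma=\sum_{v\in V_0}X_{N+1}(v)$. By Lemma 2.1 (ii) and (3.12), $\Sigma\ge cq^{1/8}GS_1\ell^{-6}$. Combining this with (3.9), (3.11) and Lemma 3.1 (I), we obtain

$$\frac{\Sigma^2}{S|V_0|}\ge\frac{cq^{1/4}G^2}{\ell^{12+6D}}\cdot\frac{S_1}S\cdot\tau\ge\frac{c\,q^{\frac14+\frac13-\frac23}\,G^2S^{\varepsilon/2}}{\ell^{12+6D}}\ge36G^2S^{\varepsilon/4},$$

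because $q\le1$ and $S$ is large. This means that $\Sigma\ge6s_*S|V_0|$. By Lemma 3.3,

$$\tilde f(x_{N+1})\ge\frac{G^2S^{\varepsilon/4}}{2\ell^4}\ge\frac1N,$$

and the claim is proved.

Finally, let $R_N=R/\sqrt N$ and

$$f(x)=\frac{R^2\omega(R_N)}{40R_N}\,\tilde f(2x/R).$$

This function has a minimizer of norm at most $R$. By (3.10) and the assumptions on $\omega$,

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(R_N)\min\{\|x-y\|/R_N,1\}\le\omega(\|x-y\|).$$

Since $R^2=NR_N^2$, the claim gives the stated bound. □

The next result shows that these bounds are sharp, up to constants and the factor $N^{-\varepsilon}$. Its proof adapts the standard inexact descent argument (see [13]).

**Theorem 3.3.** *Let $f$ be convex and satisfy (3.8), and let $g$ be proper, convex and lower semicontinuous. Let $x^*$ solve (1.1), with $\|x_1-x^*\|\le R$. Put $R_N=R/\sqrt N$, $\gamma=R_N/(2\omega(R_N))$ and*

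$$x_{n+1}=(1-\alpha_n)J_\gamma x_n+\alpha_nJ_\gamma J_\gamma x_n,\qquad\alpha_n\in[0,1].$$

*Then*

$$\min_{n\le N+1}(f+g)(x_n)-(f+g)(x^*)\le\tfrac52R_N\,\omega(R_N).$$

*Proof.* Write $\Psi=f+g$ and $e=R_N\omega(R_N)/2$. Integrating the bound $\omega(t)\le\omega(R_N)(1+t/R_N)$ gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\gamma}\|y-x\|^2+e.$$

Together with the convexity of $f$ and the optimality condition of the proximal step, this yields

$$\Psi(J_\gamma x)-\Psi(z)\le\frac1{2\gamma}\big(\|x-z\|^2-\|J_\gamma x-z\|^2\big)+e \tag{3.13}$$

for all $x\in H$ and $z\in dom\,g$.

Let $w=J_\gamma x_n$ and $v=J_\gamma w$. Take $x=w$ in (3.13), first with $z=w$ and then with $z=x^*$. We get

$$\Psi(v)\le\Psi(w)+e,\qquad\|v-x^*\|^2\le\|w-x^*\|^2+2\gamma e.$$

By convexity, both inequalities hold with $x_{n+1}$ in place of $v$. Now (3.13) with $x=x_n$ and $z=x^*$ gives

$$\Psi(x_{n+1})-\Psi(x^*)\le\frac1{2\gamma}\big(\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2\big)+3e.$$

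Averaging over $n\le N$ completes the proof. □

## 4. APPLICATIONS TO MULTI-STEP ALGORITHMS

In this section, we apply the theorems to algorithms from the literature. For $g=0$, the schemes in Table 1 have the form of Algorithm 4. The numbers $t_1,t_2,t_3$ are their averaging parameters, in the order in which they are used. These may vary with $n$. If they stay in $[t,1]$ for some $t>0$, then B1 and $b_{n,1}\ge\alpha$ hold with $\alpha=t^3$.

TABLE 1. Coefficients of some multi-step schemes

| Scheme | $m$ | $a_{n,21}$ | $(b_{n,1},\dots,b_{n,m})$ | Theorems |
|---|---|---|---|---|
| Algorithm 2 | 2 | $1$ | $(1,1)$ | 3.1, 3.2 |
| Algorithm 3 with $\alpha_n\ge\alpha$ | 2 | $1$ | $(1,\alpha_n)$ | 3.1, 3.2 |
| Ishikawa [7] | 2 | $t_1$ | $(t_1t_2,\ t_2)$ | 3.1, 3.2 |
| S-iteration [1] | 2 | $t_1$ | $(1-t_2+t_1t_2,\ t_2)$ | 3.1, 3.2 |
| Noor [14] | 3 | $t_1$ | $(t_1t_2t_3,\ t_2t_3,\ t_3)$ | 3.1, 3.2 |
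| SP-iteration [15] | 3 | $t_1$ | $(t_1,t_2,t_3)$ | 3.1, 3.2 |
| Classical Runge–Kutta | 4 | $\frac12$ | $(\frac16,\frac13,\frac13,\frac16)$ | 3.1, 3.2 |
| Extragradient and Tseng's method [17] | 2 | $1$ | $(0,1)$ | 3.1 |

**Corollary 4.1.** *Consider Algorithm 3 with $g=0$, $x_0=x_1=0$, $\mu<1$, $\alpha_n\ge\alpha>0$ and $F(x)=\lambda x$, where $0\le\lambda<1$. Suppose that*

$$(1-\lambda)\zeta_n\le\frac{\alpha(1-\mu)^2}{12n}.$$

*Then Theorems 3.1 and 3.2 hold for it, whatever linesearch is used. This includes the parameters $\alpha_n=\frac12$, $\mu=0.95$, $\zeta_n=\frac1{100n}$ and $F(x)=0.99x$ of [6].*

*Proof.* Here $\kappa_n=(1-\lambda)\zeta_n$. For the listed parameters, the condition reads $10^{-4}\le1/9600$. □

**Corollary 4.2.** *On the function of Theorem 3.1 (II), Algorithm 1 with suitable predetermined step sizes has error $O(n^{-1.119})$. Algorithm 2 has error at least $c/(n\log^2(n+1))$ with any step sizes. Both algorithms start at $0$.*

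*Proof.* By [19, Theorem 1], one schedule gives gradient descent the error $O(\|x_1-x^*\|^2n^{-1.119})$ for every $n$ and every convex function on $\mathbb R^d$ with a $1$-Lipschitz gradient. The constant does not depend on $d$. In a Hilbert space, restrict the function to the span of $x^*$ and the first $n$ iterates and gradients. This does not change those iterates, so the same bound holds. The second assertion is Theorem 3.1 (II). □

Corollary 4.2 also shows that the weight of the second step cannot be allowed to vanish.

The assumption $\mu<1$ cannot be dropped either. For an $L$-Lipschitz gradient and $\gamma=1/L$, inequality (3.13) holds with $e=0$. Applying it twice, and using $\Psi(J_\gamma J_\gamma x)\le\Psi(J_\gamma x)$, gives

$$\Psi(J_\gamma J_\gamma x)-\Psi(z)\le\frac L4\big(\|x-z\|^2-\|J_\gamma J_\gamma x-z\|^2\big).$$

This is the only property of the step used in the analysis of FISTA [3]. So the inertial parameters of FISTA, which tend to $1$, give the two-step algorithm the rate $O(1/N^2)$.

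## 5. CONCLUSIONS

We determined how much a linesearch can achieve in a class of multi-step forward-backward algorithms with a shared step size. Under B1–B3, the best worst-case error for Lipschitz gradients has order exactly $LR^2/N$. When all gradient weights are bounded away from zero, the best error for a concave modulus $\omega$ is $(R/\sqrt N)\,\omega(R/\sqrt N)$, up to a factor $N^{o(1)}$. A better exponent requires leaving this class, for example by using separate step sizes or inertial parameters that approach one.

These are worst-case results in infinite dimension, and they do not exclude gains on particular data sets. We have not removed the factor $N^{-\varepsilon}$ from Theorem 3.2, and we have not treated viscosity steps outside B3.
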